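# Near-global optimality of critical points in fixed-order $H_\infty$ loop shaping for single-output plants, and a bundle method with inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discrete-time $H_\infty$-synthesis over polynomial fractions of degree $k$. The plant has one output, any finite or infinite order, and coprime factors analytic on a disk of radius $R>1$. For loop shaping we prove that every Clarke critical point in a fixed sublevel set is within $Ce^{-ck}$ of the infimum over controllers of all orders. The constants do not depend on the order of the plant. For other regular performance channels we exhibit local minima with a fixed gap for every $k\ge2$, and show that a deliberately inexact evaluation of the norm reduces the gap at all critical points in the sublevel set to $O(\log k/k)$. A bundle method with a deflation step attains these bounds in the limit, provided its subgradient errors tend to zero and its value errors are summable.

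## 1.1 Introduction

Our subject is the discrete-time fixed-order synthesis program

$$\min_{x\in S_k} f(x)=\|A\,x\,\chi^{-1}\|_\infty,\qquad \chi=\ell x. \tag{1.1}$$

Here $\ell=[a\;\;b]$ contains left coprime factors of the plant $P=a^{-1}b$, and $A$ selects the performance channel. The unknown $x=[x_1;x_2]$ is a polynomial of degree at most $k$ representing the controller $K=x_2x_1^{-1}$, and $S_k$ is the set of stabilizing $x$. The function $f$ is non-smooth and non-convex. Bundle methods aim at points with

$$0\in\partial_{[\varepsilon]}f(x):=\partial f(x)+\varepsilon B, \tag{1.2}$$

where $\partial f$ is the Clarke subdifferential and $B$ the unit ball. Noll [15] proves convergence to such points with inexact oracles, taking the $H_\infty$-norm as his motivating example. He observes that without convexity one cannot expect global conclusions from (1.2).

We show that for (1.1) such conclusions hold, even when $k$ is far below the order of the plant. Let $f^*$ be the infimum over stabilizing controllers of all orders. Assume that the plant has one output, that the data are analytic and bounded by $L$ on $|z|\le R$ for some $R>1$, and that $f(x)\le L$.

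- In loop shaping, where $A=I$ and $\ell$ is normalized, every critical point satisfies $f(x)-f^*\le Ce^{-ck}$ (Theorem 1). The constants depend only on $R$, $L$ and the number of inputs. The controller need not be minimal or non-degenerate. For $\varepsilon>0$ the bound has an additional term, which involves the conditioning of $\chi$.
- For other channels this fails (Proposition 1). But if the channel is regular in the sense of (H2) below and the norm is perturbed by a ripple of height $1/k$, then for large $k$ every critical point of the perturbed function has gap $O(\log k/k)$ (Theorem 3).
- The iterates of a descent method may approach the boundary of $S_k$, where $f$ can stay bounded. We add a deflation step to a bundle method and prove that its values converge to a critical value, if subgradient errors tend to zero and value errors are summable (Theorem 4). The two bounds above then apply to the limit.

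For loop shaping with several outputs we obtain a weaker result, which involves condition numbers of the controller (Theorem 2). All constants may be poor when $R$ is close to $1$, and we give no iteration count for the algorithm.

Non-smooth methods for (1.1) were developed in [1,5] and applied to infinite-dimensional plants in [2], with local guarantees. Global optimality of critical points is known for state feedback, see Guo and Hu [12], and for non-degenerate full-order controllers, see Tang and Zheng [18] and Zheng *et al.* [20]. Soleymani and Jaillet [17] derive quantitative bounds from a convex lift, and Zheng and Tang [21] treat local minima in full-order LQG control. These arguments do not cover reduced-order output feedback. We know of no earlier bound on the suboptimality of critical points in reduced-order $H_\infty$-synthesis.

The closest precedent we know is rational $L^2$-approximation, where the behavior of all critical points as the degree grows is studied by Baratchart *et al.* [3,4]. Flatness of optimal frequency responses is classical, see Helton and Merino [13], and Trefethen [19] studies near-flatness of best Chebyshev approximants. We prove an approximate flatness property of arbitrary critical points and combine it with a $J$-spectral factorization [11].

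Section 1.2 fixes the hypotheses, and section 1.3 analyses condition (1.2). Sections 1.4 and 1.5 treat loop shaping, and section 1.6 treats general channels. The algorithm and its convergence are in sections 1.7 and 1.8. The counterexample is in section 1.9.

## 1.2 Preparation

The variable $z$ is the delay, $\mathbb D$ is the open unit disk and $\mathbb T$ its boundary. We write $|\cdot|$ for the operator norm of a matrix, $\|\cdot\|_\infty$ for the supremum over $\mathbb T$, and $F^\sim(z)=F(1/\bar z)^*$. The mean of $F$ over $|z|=r$ is $\mathcal M_r[F]$, and $\mathcal M=\mathcal M_1$.

The plant has $p$ outputs and $N-p$ inputs. Thus $\ell$ is $p\times N$, $A$ has $N$ columns, and $x$ is a real $N\times p$ polynomial. In (1.2) we use the Euclidean norm of its coefficients. We put

$$S_k=\{x:\deg x\le k,\ \chi\text{ is invertible on }\overline{\mathbb D}\},\qquad f^*=\inf\{\|Av\|_\infty: v\in H^\infty,\ \ell v=I\}.$$

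For $p=1$ the set $S_k$ represents all stabilizing controllers of order at most $k$. They are automatically proper if $b(0)=0$.

Fix $R>1$ and $L\ge1$, and let $\mathbb A=\{1/R\le|z|\le R\}$. Our standing hypotheses are the following.

**(H1)** $\ell$ and $A$ have real Taylor coefficients, are analytic near $|z|\le R$, and are bounded by $L$ on this disk.

**(H2)** $|A(z)u|+|\ell(z)u|\ge|u|/L$ for all $z\in\mathbb T$ and $u\in\mathbb C^N$.

The loop-shaping problem of Glover and McFarlane [10] is the case

**(LS)** $A=I$, and $\ell\ell^*=I$ on $\mathbb T$.

Here (H2) is automatic, and $1/f$ is the normalized coprime factor stability margin. Mixed sensitivity problems correspond to other choices of $A$.

The letter $C$ denotes positive constants which depend only on $R,L,N$. We use Kolmogorov's inequality [7] in the form

$$\mathcal M\Big[\big|\textstyle\sum_i c_i/(z-z_i)\big|^{1/2}\Big]\le C\big(\sum_i|c_i|\big)^{1/2},\qquad z_i\in\mathbb T, \tag{1.3}$$

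for matrices $c_i$ of size at most $N\times N$. We also need two facts about subharmonic functions.

**Lemma 1.** *There is $\theta\in(0,1)$, depending only on $R$, with the following property. Let the matrix function $F$ be analytic on $1/R\le|z|\le1$, with $|F|\le M$ and $\mathcal M[\log|F|]\le\log(M\eta)$. Then $|F|\le M\eta^\theta$ on $|z|=R^{-1/2}$. If $F$ is analytic and bounded by $M$ on all of $\mathbb A$, this bound also holds on $\mathbb T$.*

*Proof.* Let $u$ be harmonic in $1/R<|z|<1$, with boundary values $0$ on the inner circle and $\max\{\log(|F|/M),-T\}$ on $\mathbb T$. Then $\log(|F|/M)\le u\le0$, and the mean of $u$ over $|z|=R^{-1/2}$ is $\frac12\mathcal M[u]$. Harnack's inequality gives $u\le\theta\mathcal M[u]$ on this circle. Now let $T\to\infty$. For the last statement apply this to $F$ and $F^\sim$, and use the maximum principle. □

**Lemma 2.** *Let $h\not\equiv0$ be a rational matrix with poles only on $\mathbb T$, with $h(0)=0$ and $h=O(z^{-k-1})$ at infinity. Let $F$ be analytic on $\mathbb A$, with $|F(z)|\le M|h(z)||h(1/\bar z)|$ on $\partial\mathbb A$. Then*

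$$\mathcal M[\log|F|]\le\log(MR^{-k})+2\mathcal M[\log|h|].$$

*Proof.* Since $\mathcal M_r[\log|F|]$ is convex in $\log r$, the left side is at most $\log M+\mathcal M_{1/R}[\log|h|]+\mathcal M_R[\log|h|]$. The function $h$ is analytic in $\mathbb D$, the function $z^kh$ is analytic in $|z|>1$ including infinity, and $\mathcal M_r[\log|h|]$ is continuous at $r=1$. Hence the two means are at most $\mathcal M[\log|h|]$ and $\mathcal M[\log|h|]-k\log R$, respectively. □

## 1.3 Analysis of approximate critical points

As a maximum of the smooth functions $\operatorname{Re}u^*A(z)x(z)\chi(z)^{-1}w$ over $z\in\mathbb T$ and unit vectors $u,w$, the function $f$ is lower $C^2$ on the open set $S_k$; compare [15, Lemma 9].

Let $x\in S_k$ satisfy (1.2), with $0<\gamma:=f(x)\le L$. Put

$$\Pi=\gamma^2\ell^\sim\ell-A^\sim A,\qquad H=x^\sim\Pi x .$$

Then $H\succeq0$ on $\mathbb T$, and $\|x\chi^{-1}\|_\infty\le C$ by (H2). In this section the bounds in (H1) are needed only on $\mathbb T$.

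**Lemma 3.** *There are finitely many distinct $z_i\in\mathbb T$ and $p\times p$ matrices $\mu_i\succeq0$ such that*

$$H(z_i)\mu_i=0,\qquad\sum_i\operatorname{tr}\big(\chi(z_i)\mu_i\chi(z_i)^*\big)=1,\qquad\sum_{j=0}^k\|g_j\|_F^2\le\gamma^2\varepsilon^2,$$

*where $\nu_i=\mu_ix(z_i)^*\Pi(z_i)$, $g_j=\sum_iz_i^j\nu_i$, and $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* The function $f^2$ is the maximum of $|Ax\xi|^2/|\chi\xi|^2$ over $z\in\mathbb T$ and $\xi\ne0$. A pair $(z,\xi)$ is active exactly when $H(z)\xi=0$. If it is scaled so that $|\chi\xi|=1$, the derivative of the quotient in a direction $d$ is $-2\operatorname{Re}\xi^*x^*\Pi\,d(z)\xi$.

By the max rule [6], each element of $\partial(f^2)(x)=2\gamma\partial f(x)$ is a finite convex combination of these derivatives. As the data are real, we may give equal weights to $(z,\xi)$ and $(\bar z,\bar\xi)$. Let $\mu_i$ be the weighted sum of the $\xi\xi^*$ at $z_i$. Then the $g_j$ are real, and the subgradient of $f$ is the functional $\sum_j d_jz^j\mapsto-\gamma^{-1}\sum_j\operatorname{tr}(g_jd_j)$. Choose a subgradient of norm at most $\varepsilon$. □

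We encode the multipliers in the rational functions

$$h(z)=\sum_i\nu_i\frac{z}{z-z_i},\qquad Z=xh,\qquad e=hx .$$

We have $h(0)=0$, and $h=\sum_{j\ge0}g_jz^{-j}$ for $|z|>1$. Put $g=\sum_{j\le k}g_jz^{-j}$, and let $[\cdot]_+$ retain the strictly positive powers of $z$. Comparing poles and the behavior at $0$ and $\infty$ gives, for each polynomial $\pi$ of degree at most $k$,

$$\pi h=\sum_i\pi(z_i)\nu_i\frac z{z-z_i}+[\pi g]_+ . \tag{1.4}$$

Similarly $e=[gx]_+$, because $\nu_ix(z_i)=0$. Moreover,

$$\sum_i|x(z_i)\nu_i|\le C,\qquad\|e\|_\infty\le\sqrt k\,\gamma\varepsilon\|x\|_\infty. \tag{1.5}$$

In particular, $\varepsilon=0$ implies $e=0$ and $h=O(z^{-k-1})$.

For $p=1$ let $q$ be the real spectral factor of $|x|^2$. It has degree at most $k$, has no zeros in $\overline{\mathbb D}$, and satisfies $|q|=|x|$ on $\mathbb T$. Put $q^\sharp=z^kq^\sim$. Then $|q^\sharp|\le|q|$ on $\overline{\mathbb D}$, with equality on $\mathbb T$. By (1.5), the coefficients of the sum in (1.4) have total norm at most $C$ when $\pi$ is $x$, $q$ or $q^\sharp$.

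Suppose now that $\Pi$ is invertible on $\mathbb T$. Near $\mathbb T$ define

$$t=\Pi^{-1}h^\sim,\qquad\alpha=\chi^{-1}\ell t,\qquad t_0=t-x\alpha,$$

$$\Theta=h\Pi^{-1}h^\sim,\qquad\Psi=\alpha^\sim H\alpha+(At_0)^\sim At_0 .$$

The function $\Psi$ is positive semidefinite on $\mathbb T$. It is our measure of deviation from a flat frequency response.

**Lemma 4.** *The function $\alpha$ has residue $-z_i\mu_i$ at $z_i$. The functions $t_0$, $H\alpha$, $\alpha H$, $\Psi$ and $h^\sim Hh$ have no poles on $\mathbb T$, and*

$$\Psi=e\alpha+\alpha^\sim e^\sim-\Theta. \tag{1.6}$$

*If $p=1$, then*

$$H|h|^2\le C|x|^2\Psi\quad\text{on }\mathbb T. \tag{1.7}$$

*Proof.* 1) From $h^\sim=\sum_i\nu_i^*/(1-\bar z_iz)$ we see that $t$ has a simple pole at $z_i$ with residue $-z_ix(z_i)\mu_i$. This gives the residue of $\alpha$, and shows that $t_0$, $H\alpha$, $\alpha H$ and $Hh$ are regular on $\mathbb T$. So $\Psi$ and $h^\sim Hh$ have at most simple poles there. Both are positive semidefinite on $\mathbb T$, which excludes simple poles.

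2) Since $\ell t_0=0$ and $t^\sim\Pi x=e$,

$$-(At_0)^\sim At_0=(t-x\alpha)^\sim\Pi(t-x\alpha)=\Theta-e\alpha-\alpha^\sim e^\sim+\alpha^\sim H\alpha .$$

This is (1.6).

3) For $p=1$, (H2) gives $|h|=|\Pi t|\le C(|\alpha||x|+|At_0|)$ on $\mathbb T$. Square, multiply by $H$, and use $H\le C|x|^2$. □

## 1.4 Global optimality in loop shaping

Assume (LS), so that $f^*\ge1$. Suppose $\gamma>f^*$ and put

$$\delta=\min\{1,(\gamma/f^*)^2-1\}.$$

Then $\gamma-f^*\le L\delta$ and $\gamma^2-1\ge\delta$. Since $\ell\ell^\sim=I$, on $\mathbb A$ we have

$$\Pi^{-1}=\frac{\gamma^2}{\gamma^2-1}\ell^\sim\ell-I,\qquad\ell\,\Pi^{-1}=\frac{\ell}{\gamma^2-1},\qquad|\Pi^{-1}|\le C/\delta. \tag{1.8}$$

Also $\det\Pi$ is constant. The next lemma is a quantitative form of $J$-spectral factorization.

**Lemma 5.** *There are $N\times N$ functions $U,W$, analytic near $\overline{\mathbb D}$, with $\Pi U=W^\sim$ and*

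$$\|W\|_\infty\le C\delta^{-1},\qquad\|U\|_\infty\le C\delta^{-2},\qquad\|W^{-1}\|_\infty\le C\delta^{1-N}.$$

*Proof.* 1) Let $T_F$ be the Toeplitz operator with symbol $F$. If $v\in H^\infty$ and $\ell v=I$, then $T_\ell T_v=I$. Therefore $T_\ell T_\ell^*\succeq(f^*)^{-2}I$. The spectrum of $T_\Pi=\gamma^2T_\ell^*T_\ell-I$ thus lies in $\{-1\}\cup[\delta,\infty)$, and $\|T_\Pi^{-1}\|\le1/\delta$.

2) Solve $T_\Pi U=I$ column by column in $H^2$, and put $W^*=\Pi U$ on $\mathbb T$. Then $W\in H^2$ and $W(0)=I$. For $j\ge1$ the coefficient of $z^{-j}$ in $W^*$ is $\gamma^2\sum_{i\ge0}\ell_{i+j}^*(\ell U)_i$, where subscripts denote Taylor coefficients. By (H1) its norm is at most $CR^{-j}/\delta$. Hence $W$ is analytic on $|z|<R$ and satisfies the first bound. The function $U=\Pi^{-1}W^\sim$ lies in $H^2$ and is analytic near $\mathbb T$, hence near $\overline{\mathbb D}$. The second bound follows from (1.8).

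3) The analytic function $WU$ equals $U^*\Pi U$ on $\mathbb T$. Being Hermitian there, it is constant. As $\det(WU)=|\det W|^2/\det\Pi$, the modulus $|\det W|$ is constant on $\mathbb T$. It is at least $|\det W(0)|=1$. So $|W^{-1}|\le|W|^{N-1}$ on $\mathbb T$. □

We can now bound the global gap by the deviation from flatness.

**Lemma 6.** *We have*

$$\delta^{2N+2}\le C\Big(\varepsilon\|x\|_\infty+\mathcal M\big[|x\Psi x^*|^{1/2}+|h^*Hh|^{1/2}\big]\Big).$$

*Proof.* i) Put $\Sigma=\sum_i\operatorname{tr}(Wx\mu_ix^*W^*)(z_i)$. By Lemma 3, $\sum_i\operatorname{tr}(x\mu_ix^*)(z_i)=\gamma^2\ge1$. Lemma 5 therefore gives $\Sigma\ge\delta^{2N-2}/C$.

Let $r<1$ be close to $1$. The function $Z/z$ is analytic in $\mathbb D$ and has residue $(x\mu_ix^*\Pi)(z_i)$ at $z_i$. Since $\Pi U=W^\sim$, the residue theorem gives $\Sigma=\mathcal M_{1/r}[\operatorname{tr}WZU]$. As $\Sigma$ is real, reflection in $\mathbb T$ yields

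$$\Sigma=\mathcal M_r[\operatorname{tr}U^\sim Z^\sim W^\sim]=\mathcal M_r[\operatorname{tr}W\,\Pi^{-1}Z^\sim\Pi\,U]. \tag{1.9}$$

ii) Let $\mathcal P=x\chi^{-1}\ell$. It is analytic near $\overline{\mathbb D}$, with $\|\mathcal P\|_\infty\le\gamma$. From $H=\gamma^2\chi^\sim\chi-x^\sim x$ and (1.8) we obtain

$$x^\sim\Pi=H\chi^{-1}\ell-x^\sim(I-\mathcal P),\qquad x\alpha=(\gamma^2-1)^{-1}\mathcal Ph^\sim .$$

Since $\Pi^{-1}Z^\sim\Pi=(x\alpha+t_0)x^\sim\Pi$, it follows that

$$\Pi^{-1}Z^\sim\Pi=-\frac{\mathcal PZ^\sim(I-\mathcal P)}{\gamma^2-1}+E,\qquad E=x\alpha H\chi^{-1}\ell+t_0x^\sim\Pi. \tag{1.10}$$

iii) We insert the first term of (1.10) into (1.9) and split $Z=xg+x(h-g)$. The function $(x(h-g))^\sim$ is analytic in $\mathbb D$ and vanishes at $0$, so it contributes nothing. For the Laurent polynomial $(xg)^\sim$ we move the mean to $\mathbb T$. By Lemmas 3 and 5, it contributes at most $C\delta^{-4}\varepsilon\|x\|_\infty$.

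iv) By Lemma 4, $E$ has no poles on $\mathbb T$, so its mean can also be moved to $\mathbb T$. There $|t_0x^*|^2\le|x\Psi x^*|$ and $|H^{1/2}\chi^{-1}|\le\gamma$. With the formula for $x\alpha$ this gives

$$|E|\le C\delta^{-1}|h^*Hh|^{1/2}+C|x\Psi x^*|^{1/2}.$$

Multiply by $\|W\|_\infty\|U\|_\infty\le C\delta^{-3}$, add the contribution from iii), and compare with the lower bound for $\Sigma$. □

Since $f$ is invariant under scaling of $x$, we may normalize $x$ in the main result.

**Theorem 1.** *Assume (H1), (LS) and $p=1$. Let $x\in S_k$ satisfy $\|x\|_\infty=1$, $f(x)\le L$ and $0\in\partial_{[\varepsilon]}f(x)$. Put $\kappa=\|1/\chi\|_\infty$. Then*

$$f(x)-f^*\le C\Big(R^{-\theta k}+\sqrt{k+1}\,\kappa^4\varepsilon\Big)^{1/(4N+5)} .$$

*In particular, every critical point with $f(x)\le L$ satisfies $f(x)-f^*\le Ce^{-ck}$, where $c=\theta\log R/(4N+5)$.*

*Proof.* i) We may assume $\gamma>f^*$ and $\eta:=\sqrt{k+1}\,\kappa^2\varepsilon\le1$. Note that $\sum_i\mu_i\le\kappa^2$, and that $1/\kappa\le|q|\le1$ on $\overline{\mathbb D}$.

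By (1.4), $|qh|\le C$ on $|z|=1/R$, and $|q^\sharp h|\le C(1+\varepsilon R^k)$ on $|z|=R$. For $|z|=1/R$ we have $|q^\sharp(1/\bar z)|=R^k|q(z)|$. Using (1.8) we get

$$|\Theta(z)|=|\Theta(1/\bar z)|\le C\delta^{-1}(R^{-k}+\varepsilon)|q(z)|^{-2},\qquad|z|=1/R .$$

ii) The only possible poles of $\Theta$ in $\mathbb A$ are the $z_i$. By Lemma 4 they are simple, with residues $r_i$ satisfying $|r_i|\le2\mu_i|e(z_i)|$. By (1.5), $\sum_i|r_i|\le C\eta$. Put $\Theta_1=\sum_ir_i/(z-z_i)$ and $\Theta_0=\Theta-\Theta_1$. Then $\Theta_0$ is analytic on $\mathbb A$, and

$$|\Theta_0(z)|+|\Theta_0(1/\bar z)|\le C\delta^{-1}(R^{-k}+\eta)|q(z)|^{-2},\qquad|z|=1/R. \tag{1.11}$$

iii) We claim that

$$|x|^2|\Theta_0|\le C\delta^{-1}(R^{-\theta k}+\kappa^2\eta)\quad\text{on }\mathbb T. \tag{1.12}$$

If $\eta\ge R^{-k}$, this follows from (1.11), the bound $|q|\ge1/\kappa$ and the maximum principle.

If $\eta<R^{-k}$, consider $D=qq^\sim\Theta_0$. On $|z|=1/R$ we have $|q^\sim|\le R^k|q|$, and $|qq^\sim|$ is invariant under $z\mapsto1/\bar z$. So (1.11) gives $|D|\le C/\delta$ on $\partial\mathbb A$, hence on $\mathbb A$.

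Since $q$ has no zeros in $\overline{\mathbb D}$, we have $\mathcal M_r[\log|q|]=\log|q(0)|$ for all $r\le1$. Convexity of $\mathcal M_r[\log|\Theta_0|]$ in $\log r$ and (1.11) give

$$\mathcal M[\log|\Theta_0|]\le\log(C\delta^{-1}R^{-k})-2\log|q(0)| .$$

The term $\log|q(0)|$ cancels when we pass to $D$, so that $\mathcal M[\log|D|]\le\log(C\delta^{-1}R^{-k})$. Lemma 1 now gives (1.12).

iv) By (1.6), $\Psi\le|\Theta_0|+|\Theta_1|+2|e||\alpha|$ on $\mathbb T$. By (1.8) and (1.5),

$$|x|^2|e||\alpha|\le\delta^{-1}\kappa\|e\|_\infty|qh|\le C\delta^{-1}\eta\,|qh| .$$

From (1.3) and (1.4) we have $\mathcal M[|\Theta_1|^{1/2}]\le C\eta^{1/2}$ and $\mathcal M[|qh|^{1/2}]\le C$. Therefore

$$\mathcal M[|x|\Psi^{1/2}]\le C\delta^{-1/2}(R^{-\theta k}+\kappa^2\eta)^{1/2}.$$

Insert this into Lemma 6, using (1.7) and $\varepsilon\le(\kappa^2\eta)^{1/2}$. We obtain $\delta^{4N+5}\le C(R^{-\theta k}+\kappa^2\eta)$. Since $\gamma-f^*\le L\delta$, the theorem follows. □

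For plants of finite order the gap closes completely.

**Corollary 1.** *Assume (LS) and $p=1$. Let $\ell$ be rational of McMillan degree $n$, without poles in $\overline{\mathbb D}$. If $k\ge n-1$, then every critical point $x\in S_k$ satisfies $f(x)=f^*$.*

*Proof.* Choose $R,L$ so that (H1) and $f(x)\le L$ hold, and suppose $\gamma>f^*$. Write $\ell=\ell_0/d$ with polynomials $\ell_0$ and $d$ of degree at most $n$. By (1.8) and Lemma 4, the function $dd^\sim\Theta$ has no poles in $\mathbb C\setminus\{0\}$. At the origin $h=O(z)$ and $h^\sim=O(z^{k+1})$, so $dd^\sim\Theta=O(z^{k+2-n})$. It therefore vanishes at $0$, and by symmetry at $\infty$. Hence $\Psi=-\Theta=0$. Lemma 6 and (1.7) give $\delta=0$, a contradiction. □

*Remark 1.* Theorem 1 turns the conclusion $0\in\partial_{[\tilde\varepsilon]}f(\bar x)$ of [15, Theorems 1 and 2] into a global certificate. For exact critical points the bound does not involve $\kappa$, and $x$ may have common factors. Both features are needed in section 1.8.

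*Remark 2.* The stability margin is unchanged when $P$ and $K$ are both transposed, as follows from its symmetry in $P$ and $K$ [9]. Theorem 1 therefore also applies to plants with one input.

## 1.5 Extension to several outputs

Let $p$ be arbitrary and $x\in S_k$. By [8], the left kernel of $x$ has a minimal basis $y$. This is an $(N-p)\times N$ polynomial matrix with $yx=0$, which has full rank at every $z\in\mathbb C$ and whose matrix of leading row coefficients has full rank. It represents the controller as a left fraction. Let $k'$ be its smallest row degree. Put

$$\bar\kappa(x)=\exp\mathcal M[\log\operatorname{cond}x],$$

where $\operatorname{cond}$ is the ratio of the largest to the smallest singular value. Define $\bar\kappa(y)$ in the same way.

**Theorem 2.** *Assume (H1) and (LS). Every critical point $x\in S_k$ with $f(x)\le L$ satisfies*

$$f(x)-f^*\le C\big(\bar\kappa(x)^2R^{-k}+\bar\kappa(y)^2R^{-k'}\big)^{\theta/(4N+5)} .$$

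*Proof.* i) Let $\gamma>f^*$. As $\varepsilon=0$, we have $Zx=0$ and $Z=O(1/z)$. Thus $Z=\tilde hy$, where $\tilde h=Zy^+$ for a polynomial right inverse $y^+$ of $y$. The function $\tilde h$ has poles only on $\mathbb T$, and $\tilde h(0)=0$. The leading row coefficients of $y$ have full rank, so $\tilde h=O(z^{-k'-1})$. Both $h$ and $\tilde h$ are non-zero, since $\Pi$ is invertible, $x(z_i)$ is injective, and some $\mu_i\neq0$.

By Lemma 4, the functions $\Theta=-\Psi$ and $\tilde\Theta:=\tilde h^\sim\Pi\tilde h=(y^+)^\sim h^\sim Hh\,y^+$ are analytic on $\mathbb A$. So are

$$D=x\Theta x^\sim=Z\Pi^{-1}Z^\sim,\qquad\tilde D=y^\sim\tilde\Theta y=Z^\sim\Pi Z=h^\sim Hh .$$

By (1.4) and (1.5), $|Z|\le C$ on $\partial\mathbb A$. Hence $D$ and $\tilde D$ are bounded by $C/\delta$ on $\mathbb A$.

ii) On $\mathbb T$ we have $|x||h|\le|Z|\operatorname{cond}x$ and $|y||\tilde h|\le|Z|\operatorname{cond}y$. By Jensen's inequality and (1.3), $\mathcal M[\log|Z|]\le C$. Lemma 2, applied to $(\Theta,h)$ and to $(\tilde\Theta,\tilde h)$, gives

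$$\mathcal M[\log|D|]\le\log\big(C\delta^{-1}\bar\kappa(x)^2R^{-k}\big),\qquad\mathcal M[\log|\tilde D|]\le\log\big(C\delta^{-1}\bar\kappa(y)^2R^{-k'}\big).$$

Lemma 1 converts these into uniform bounds on $\mathbb T$, and Lemma 6 concludes the proof. □

We do not know whether the factors $\bar\kappa$ can be dropped.

## 1.6 Extension to inexact values

We return to $p=1$ and allow any data satisfying (H1) and (H2). Section 1.9 shows that $f$ may then have bad local minima at every order. Following the suggestion in [15, Remark 10] that inexact information may be used on purpose, we replace $f$ by

$$f_a(x)=\|A_ax/\chi\|_\infty,\qquad A_a=\begin{bmatrix}A\\ \tfrac12\bar\varepsilon(1+z^s)\ell\end{bmatrix},\qquad s=\lfloor k/2\rfloor .$$

This adds the ripple $\frac14\bar\varepsilon^2|1+z^s|^2$ to the squared frequency response. The function $f_a$ is again an $H_\infty$-norm, and $f\le f_a\le f+\bar\varepsilon$.

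**Theorem 3.** *Assume (H1), (H2), $p=1$, $k\ge2$ and $R^{-\theta k/32}\le\bar\varepsilon\le1$. Every $x\in S_k$ with $f_a(x)\le L$ and $0\in\partial f_a(x)$ satisfies*

$$f(x)\le f_a(x)\le f^*+2\bar\varepsilon+C\,\frac{\log k}k .$$

For large $k$ the choice $\bar\varepsilon=1/k$ is admissible, and it requires no knowledge of $R$.

*Proof.* i) Let $\gamma=f_a(x)>f^*+2\bar\varepsilon$. We apply section 1.3 to $A_a$ with $\varepsilon=0$. Here

$$\Pi=\omega\,\ell^\sim\ell-A^\sim A,\qquad\omega=\gamma^2-\tfrac14\bar\varepsilon^2(2+z^s+z^{-s}),$$

and $\omega\ge(f^*)^2+3\bar\varepsilon^2$ on $\mathbb T$.

Fix $z\in\mathbb T$, and let $u_0$ minimize $|A(z)u|$ subject to $\ell(z)u=1$. Every cluster value at $z$ of a function $v\in H^\infty$ with $\ell v=1$ is feasible for this problem. Hence $|Au_0|\le f^*$, and $|u_0|\le C$ by (H2).

The Hermitian form $\Pi(z)$ is block diagonal with respect to $\mathbb Cu_0\oplus\ker\ell(z)$. Its value at $u_0$ is at least $3\bar\varepsilon^2$, and it is at most $-L^{-2}$ on unit vectors of $\ker\ell(z)$. Therefore $|\det\Pi|\ge\bar\varepsilon^2/C$ on $\mathbb T$. In particular $h\not\equiv0$.

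ii) By Lemma 4, the function $F=h\,(\operatorname{adj}\Pi)\,h^\sim=\Theta\det\Pi$ is analytic on $\mathbb A$. Since $\ell^\sim\ell$ has rank at most one, $\operatorname{adj}\Pi$ is affine in $\omega$. Thus $|\operatorname{adj}\Pi|\le CR^s$ on $\mathbb A$, and Lemma 2 applies with $M=CR^s$. Combine it with $\Psi=-\Theta$, with (1.7), and with $|x|\le C|\chi|$. The terms $\mathcal M[\log|h|]$ cancel, and we obtain

$$\mathcal M\big[\log(H/|\chi|^2)\big]\le\log\big(C\bar\varepsilon^{-2}R^{-k/2}\big). \tag{1.13}$$

iii) The functions $u=z^kx^\sim/\chi$ and $v=x/\chi$ are analytic and bounded by $C$ on $\overline{\mathbb D}$. Put $\beta=u\ell^\sim=z^k\chi^\sim/\chi$, so that $|\beta|=1$ on $\mathbb T$. On $1/R\le|z|\le1$ we have

$$\Phi:=z^{k+s}H/\chi^2=z^s\omega\beta-z^suA^\sim Av=-\tfrac14\bar\varepsilon^2\beta+O(|z|^s),$$

with an implied constant of type $C$. Hence $\Phi$ is analytic and bounded by $C$ there. By (1.13) and Lemma 1, $|\Phi|\le C\bar\varepsilon^{-2}R^{-\theta k/2}$ on $|z|=R^{-1/2}$. On this circle it follows that

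$$|\beta|\le C\bar\varepsilon^{-4}R^{-\theta k/4}\le CR^{-\theta k/8}.$$

The three circles theorem gives

$$|\beta|\le Cr^{-\theta k/4}\quad\text{on }|z|=1/r,\qquad1<r\le R^{1/2}. \tag{1.14}$$

iv) Let $w$ be analytic near $|z|\le r$, with $\ell w=1$. By the residue theorem,

$$\mathcal M_r[\chi hw]=\sum_i\mu_i|\chi(z_i)|^2\big(\gamma^2-(A_av)^*A_aw\big)(z_i).$$

The real part of the right side is at least $\gamma(\gamma-\|A_aw\|_\infty)$.

For $|z|=r$, formula (1.4) gives $|q^\sharp h|\le C/(r-1)$. With $\zeta=1/\bar z$ we also have

$$|\chi(z)/q^\sharp(z)|=|\beta(\zeta)|\,|\chi(\zeta)/q(\zeta)|\le L|\beta(\zeta)| .$$

Using (1.14) we conclude that

$$\gamma(\gamma-\|A_aw\|_\infty)\le C\,\frac{r^{-\theta k/4}}{r-1}\,\max_{|z|=r}|w|. \tag{1.15}$$

v) Take $r=1+24\log k/(\theta k)$. We may assume that $k$ exceeds a constant of type $C$, since otherwise the claim is trivial. Choose $v^0\in H^\infty$ with $\ell v^0=1$ and $\|Av^0\|_\infty\le f^*+1/k$. By (H2), $|v^0|\le C$. Put

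$$w(z)=\frac{v^0(z/r^2)}{\ell(z)\,v^0(z/r^2)} .$$

By (H1), the denominator is $1+O(r-1)$ on $|z|\le r$, and $\|A_aw\|_\infty\le f^*+\bar\varepsilon+C\log k/k$. Since $r^{-\theta k/4}\le k^{-3}$, the right side of (1.15) is at most $C/k^2$. Hence $\gamma\le\|A_aw\|_\infty+C/k$, which proves the theorem. □

## 1.7 Algorithm

Let $p=1$. The sublevel sets of $f$ need not be closed in the parameter space. For instance, if $\deg x<k$, then $f((1-\lambda z)x)=f(x)$ for $0\le\lambda<1$, while $(1-z)x\notin S_k$. So the compactness argument of [15] is not available. Our remedy is to divide out the factors which approach $\mathbb T$, and to run the inner loop from the deflated controllers as well.

At outer counter $j$, the oracle reports whether a point $y$ lies in $S_k$. If so, it returns $\hat f(y)$ and $\hat g(y)$ with

$$|\hat f(y)-f(y)|\le\bar\varepsilon_j,\qquad\hat g(y)\in\partial_{[\varepsilon_j]}f(y).$$

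The algorithm does not need to know $\varepsilon_j$ or $\bar\varepsilon_j$. As cutting planes at a center $x$ we use the down-shifted tangents of [16,15],

$$m_y(\cdot)=\hat f(y)+\hat g(y)^\top(\cdot-y)-\max\{0,\hat f(y)+\hat g(y)^\top(x-y)-\hat f(x)\}-c_0\|y-x\|^2 .$$

---

**Algorithm 1.** Bundle method with deflation.

**Parameters:** $c_0>0$.

1. **Initialization.** Choose $x^1\in S_k$ and put $j=1$.
2. **Deflation.** Scale $x^j$ so that $\|x^j\|_\infty=1$. Order the zeros $\zeta_1,\zeta_2,\dots$ of its spectral factor $q_j$ by increasing modulus. For $d=0,\dots,\deg q_j$ put $\pi_d=\prod_{i\le d}(1-z/\zeta_i)$. If $\pi_d$ is real, let $x^{j,d}$ be the quotient in the Euclidean division of $x^j$ by $\pi_d$. The *centers* are those $x^{j,d}$ which lie in $S_k$.
3. **Inner loops.** For each center $x$ and each $\tau\in\{1,2,4,\dots,2^j\}$, start from the model $\phi_0=m_x$. For $i=0,\dots,j$ compute the trial point
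$$y^i=\arg\min_y\ \phi_i(y)+\tfrac\tau2\|y-x\|^2 .$$
If $y^i\notin S_k$, leave this inner loop. Otherwise put $\phi_{i+1}=\max\{\phi_i,m_{y^i}\}$.
4. **Serious step.** Among all centers and all trial points in $S_k$, let $x^{j+1}$ be one with the smallest value $\hat f$. Increase $j$ and return to step 2.

---

Trying all values of $\tau$ keeps the proof short. The scheme is not tuned for speed.

## 1.8 Convergence of the algorithm

Assume $\varepsilon_j\to0$ and $\sum_j\bar\varepsilon_j<\infty$. The inner loop is handled by the classical null step argument [14].

**Lemma 7.** *Let $x'\in S_k$ be non-critical. There are $\eta>0$ and a neighborhood $V_0$ of $x'$ such that, for all large $j$, each center $x\in V_0$ produces a trial point $y\in S_k$ with $f(y)\le f(x)-\eta$.*

*Proof.* i) Choose a closed ball $V\subset S_k$ about $x'$ and constants $\sigma,G,\Lambda>0$ with two properties. First, $f+\Lambda\|\cdot\|^2$ is convex on $V$. Second, for large $j$, all convex combinations of approximate subgradients drawn in $V$ have norm in $[\sigma,G]$. This is possible because $f$ is lower $C^2$ and $\partial f$ is upper semicontinuous.

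Let $V_0$ be the concentric ball of half the radius. Fix a power of two $\tau$ such that $G/\tau$ is at most the radius of $V_0$ and $(\Lambda+c_0)G/\tau\le\sigma/8$.

The vector $\tau(x-y^i)\in\partial\phi_i(y^i)$ is a convex combination of the slopes in $\phi_i$. By induction, $y^i\in V$ and $\sigma/\tau\le\|y^i-x\|\le G/\tau$. Since $\phi_i(x)=\hat f(x)$, the predicted decrease satisfies

$$\Delta_i:=\hat f(x)-\phi_i(y^i)\ge\tau\|y^i-x\|^2\ge\sigma\|y^i-x\|\ge\sigma^2/\tau .$$

ii) Weak convexity gives

$$m_{y^i}(y^i)\ge f(y^i)-(\Lambda+c_0)\|y^i-x\|^2-\varepsilon_j\|y^i-x\|-3\bar\varepsilon_j .$$

Suppose $f(y^i)>f(x)-\Delta_i/2$. For large $j$ we then get $m_{y^i}(y^i)\ge\phi_i(y^i)+\Delta_i/4$. Let $\psi_i$ be the optimal value of the $i$th program in step 3. By strong convexity,

$$\psi_{i+1}-\psi_i\ge\min_{r\ge0}\Big(\tfrac\tau2r^2+\max\{0,\tfrac{\sigma^2}{4\tau}-2Gr\}\Big)=:\eta_1>0 .$$

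As $\hat f(x)-G^2/(2\tau)\le\psi_i\le\hat f(x)$, this can happen at most $G^2/(2\tau\eta_1)$ times. For large $j$, some trial point therefore achieves the decrease $\eta=\sigma^2/(2\tau)$. □

**Theorem 4.** *Assume (H1), (H2), $p=1$, $\varepsilon_j\to0$ and $\sum_j\bar\varepsilon_j<\infty$. For every $x^1\in S_k$, Algorithm 1 satisfies $f(x^j)\to f(x')$ for some critical point $x'\in S_k$. Moreover $f(x')\le f(x^1)+2\sum_j\bar\varepsilon_j$.*

*Proof.* i) For every point $y$ examined in step 4,

$$f(x^{j+1})\le f(y)+2\bar\varepsilon_j. \tag{1.16}$$

This includes $y=x^{j,0}=x^j$. Hence $f(x^j)$ converges to some $f_\infty\le f(x^1)+2\sum_j\bar\varepsilon_j$.

ii) Pass to a subsequence with $x^j\to\bar x\ne0$ and $q_j\to\bar q$. Then $|\bar q|=|\bar x|$ on $\mathbb T$, and $\bar q$ has no zeros in $\mathbb D$ by Hurwitz's theorem. The zeros of $\bar q$ on $\mathbb T$ are the common zeros of the entries of $\bar x$ on $\mathbb T$, with the same multiplicities. Let $d$ be their number, and let $\bar\pi$ be the polynomial with these zeros and $\bar\pi(0)=1$.

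For large $j$ the polynomial $\pi_d$ is real, and $\pi_d\to\bar\pi$. Therefore $x^{j,d}\to x':=\bar x/\bar\pi$, and $x'$ has no zeros on $\mathbb T$.

iii) By (H2), $|x^j|\le L(f(x^j)+1)|\ell x^j|$ on $\mathbb T$. Passing to the limit and dividing by $|\bar\pi|$ gives $|x'|\le L(f_\infty+1)|\ell x'|$. So $\ell x'$ has no zeros on $\mathbb T$. By Hurwitz's theorem it has none in $\mathbb D$, and $x'\in S_k$. The same passage to the limit in $|Ax^j|\le f(x^j)|\ell x^j|$ gives $f(x')\le f_\infty$.

Since $S_k$ is open, $x^{j,d}$ is a center for large $j$, and $f(x^{j,d})\to f(x')$. Now (1.16) gives $f_\infty\le f(x')$, so equality holds. If $x'$ were not critical, Lemma 7 and (1.16) would give $f_\infty\le f(x')-\eta$, a contradiction. □

Combining this with Theorems 1 and 3 and Corollary 1 gives the global guarantees.

**Corollary 2.** *Under the hypotheses of Theorem 4, the following hold.*

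1. *If (LS) holds and $f(x^1)+2\sum_j\bar\varepsilon_j\le L$, then $\lim f(x^j)\le f^*+Ce^{-ck}$.*
2. *If (LS) holds and $\ell$ is rational of McMillan degree $n\le k+1$, then $f(x^j)\to f^*$ for every $x^1\in S_k$.*
3. *Let $k$ and $\bar\varepsilon$ be as in Theorem 3, and run the algorithm on $f_a$ with $f_a(x^1)+2\sum_j\bar\varepsilon_j\le L$. Then $\limsup f(x^j)\le f^*+2\bar\varepsilon+C\log k/k$.* □

## 1.9 Example with exact values

We show that the exact norm cannot replace $f_a$ in Theorem 3. Take $\ell=[1\;\;0]$ and $A=[z^2\;\;-1]$. Hypotheses (H1) and (H2) hold, and (1.1) is the model matching problem

$$f(x)=\|z^2-x_2/x_1\|_\infty,\qquad f^*=0 .$$

**Proposition 1.** *For every $k\ge2$ and all $\lambda<1$ sufficiently close to $1$, the point $x=[(1+\lambda z)^k;\,0]$ is a local minimizer of $f$ on $S_k$, with $f(x)=1$.*

*Proof.* 1) For a real function $w$ on $\mathbb T$ put $\Gamma_w(a)=\mathcal M[z^{-2}w/(1-az)]$, $a\in\mathbb D$. Let

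$$w_0(e^{i\vartheta})=1+1.1\cos\vartheta-0.2\cos3\vartheta=1+1.7\cos\vartheta-0.8\cos^3\vartheta\ \ge\ 0.04 .$$

Then $\Gamma_{w_0}(a)=0.55a+a^2+0.55a^3-0.1a^5$, which vanishes at $0$ and at $-1$.

Use the variable $\zeta=(a+\lambda)/(1+\lambda a)$. On $|\zeta|\le\frac12$ we have $|a+1|\le3(1-\lambda)$, so $\Gamma_{w_0}(a)/a^5=O(1-\lambda)$ there. Let $-\sigma(a)$ be the Taylor polynomial of degree $k-1$ of this function in the variable $\zeta$. Cauchy's estimates give $|\sigma|=O(2^k(1-\lambda))$ on $\overline{\mathbb D}$.

Hence $w=w_0+2\operatorname{Re}(z^3\sigma)$ is positive for $\lambda$ close to $1$. Moreover $\Gamma_w=\Gamma_{w_0}+a^5\sigma(a)$ vanishes at $0$, and vanishes to order $k$ at $-\lambda$.

2) The fractions $\pi/x_1$ with $\deg\pi\le k$ are spanned by $1$ and by the derivatives of $1/(1-az)$ with respect to $a$ at $a=-\lambda$, of orders $0,\dots,k-1$. Therefore $\mathcal M[w\,z^{-2}\pi/x_1]=0$ for all such $\pi$.

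If $\pi\ne0$, then $\operatorname{Re}(z^{-2}\pi/x_1)$ does not vanish identically on $\mathbb T$. Otherwise reflection would show that $\pi/x_1$ has no finite poles. It would then be a constant, and this constant would be $0$. Since $w>0$, it follows that $\min_{\mathbb T}\operatorname{Re}(z^{-2}\pi/x_1)<0$ for every $\pi\ne0$.

By compactness of the unit sphere of polynomials $\pi$, the same holds with $x_1$ replaced by any nearby $x_1'$. At a point of $\mathbb T$ where $\operatorname{Re}(z^{-2}\pi/x_1')<0$ we have $|z^2-\pi/x_1'|>1$. Thus $f\ge1$ near $x$, while $f(x)=1$. □

So with exact values this problem has a local minimum with gap $1$ at every order $k\ge2$. With the inexact values of section 1.6 and $\bar\varepsilon=1/k$, all critical points in a fixed sublevel set have gap $O(\log k/k)$.

## References

1. Apkarian, P., Noll, D.: Nonsmooth $H_\infty$ synthesis. IEEE Trans. Autom. Control, **51**, 71–86 (2006).
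2. Apkarian, P., Noll, D.: Structured $H_\infty$-control of infinite dimensional systems. arXiv:1707.02052 (2017).
3. Baratchart, L., Olivi, M., Wielonsky, F.: Asymptotic properties in rational $l^2$-approximation. In: Analysis and Optimization of Systems. Springer (1990).
4. Baratchart, L., Yattselev, M.: Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle. arXiv:0909.0461 (2009).
5. Burke, J.V., Henrion, D., Lewis, A.S., Overton, M.L.: HIFOO – a MATLAB package for fixed-order controller design and $H_\infty$ optimization. IFAC Symposium on Robust Control Design (2006).
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983).
7. Duren, P.L.: Theory of $H^p$ Spaces. Academic Press (1970).
8. Forney, G.D.: Minimal bases of rational vector spaces, with applications to multivariable linear systems. SIAM J. Control, **13**, 493–520 (1975).
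9. Georgiou, T.T., Smith, M.C.: Optimal robustness in the gap metric. IEEE Trans. Autom. Control, **35**, 673–686 (1990).
10. Glover, K., McFarlane, D.: Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. IEEE Trans. Autom. Control, **34**, 821–830 (1989).
11. Green, M., Glover, K., Limebeer, D., Doyle, J.: A $J$-spectral factorization approach to $H_\infty$ control. SIAM J. Control Optim., **28**, 1350–1371 (1990).
12. Guo, X., Hu, B.: Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: a revisit of nonsmooth synthesis with Goldstein subdifferential. arXiv:2210.11577 (2022).
13. Helton, J.W., Merino, O.: Classical Control Using $H^\infty$ Methods. SIAM (1998).
14. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Programming, **27**, 320–341 (1983).
15. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics. Springer (2013).
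16. Schramm, H., Zowe, J.: A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results. SIAM J. Optim., **2**, 121–152 (1992).
17. Soleymani, A., Jaillet, P.: Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search. arXiv:2609.06197 (2026).
18. Tang, Y., Zheng, Y.: On the global optimality of direct policy search for nonsmooth $\mathcal H_\infty$ output-feedback control. arXiv:2304.00753 (2023).
19. Trefethen, L.N.: Rational Chebyshev approximation on the unit disk. Numer. Math., **37**, 297–320 (1981).
20. Zheng, Y., Pai, C.-F., Tang, Y.: Benign nonconvex landscapes in optimal and robust control, Part I: global optimality. arXiv:2312.15332 (2023).
21. Zheng, Y., Tang, Y.: No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875 (2026).
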